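# Privacy under Imperfect Shuffling: One Message Transfers, Two Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees in the shuffle model of differential privacy (DP) assume a uniformly random permutation. In the *imperfect* shuffle model of Ghazi et al., each transposition may change the probability of a permutation by a factor $e^\gamma$. Their work leaves open whether privacy under perfect shuffling carries over to this model in general. We show that the answer depends on the number of messages. Every single-message protocol transfers: a small $\varepsilon$ becomes $\log(1+O(e^\gamma\varepsilon))$, and this is tight. For locally private randomizers, even adaptive ones, we replace the known *additive* loss $\gamma$ by a *factor* $\cosh(\gamma/2)$, which is optimal up to a constant. In contrast, for every $\gamma>0$ there are $c>0$ and a two-message protocol that is $(n^{-c},e^{-n^c})$-DP with perfect shufflers, but not even $(n^c-1,1/2)$-DP with imperfect ones. Our positive results only require each user to be swappable within a group of their own, as in $d_\sigma$-privacy.

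## 1 Introduction

The shuffle model lets an untrusted analyst learn from distributed data with far less noise than local DP (LDP) requires [1–4]. Its proofs rely on all orderings of the reports being equally likely. In practice, the position of a report often says something about its sender. Consider the following example.

> **Problem.** An analyst trains a model from randomized reports sent by $n$ phones, one of which is Alice's. She should gain privacy from the size of the crowd.

> **Deployment 1.** A trusted server collects all the reports and permutes them uniformly.

> **Deployment 2.** Each phone waits for a random time and then reports anonymously. The clocks of the phones are slightly skewed, so the arrival order is slightly biased.

Ghazi et al. [5] model Deployment 2 by a $\gamma$-*imperfect shuffler*. They prove that one summation protocol stays private, through an analysis specific to that protocol. Their general bound covers only LDP randomizers, and it adds $\gamma$ to the privacy loss. Under this bound Alice's loss never falls below $\gamma$, however large the crowd is. This raises the question: ***Does a protocol that is private under perfect shuffling remain private under imperfect shuffling, and at what price?***

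Our starting point is the idea behind $d_\sigma$-privacy, due to Meehan et al. [6]. They give each user a group, allow the groups to overlap, and ask only that reordering within a group has bounded odds. They then argue by exchanging a target's value and position with those of another group member. We apply this exchange to the *difference* of Alice's two possible message distributions. The odds then multiply a term of mean zero, which averages out over her group.

We make three contributions.

- **Transfer theorem.** Every private single-message protocol stays private under imperfect shuffling, with no LDP assumption (Thm. 4.1).
- **Optimal amplification.** For LDP randomizers, a $\gamma$-imperfect shuffler on $n$ users amplifies privacy like a perfect one on $n/\cosh^2(\gamma/2)$ users, up to constants (Thm. 4.2).
- **Impossibility for two messages.** Any constant bias can destroy the privacy of a two-message protocol (Thm. 4.3).

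## 2 Related Work

Amplification by uniform shuffling was developed in [2–4] and made order-optimal by Feldman et al. [7], whose clone decomposition we use for Thm. 4.2. Takagi and Liew [8] go beyond pure LDP, still for uniform shuffling. Particular non-uniform shufflers are analysed in [9, 10].

The closest work is [5], which derives its amplification bound from results on differentially oblivious shufflers [11, 12]. We differ in two ways: (1) our privacy loss vanishes as $n$ grows with $\gamma$ fixed, and (2) we treat arbitrary protocols. Oblivious shufflers may also expose a view beyond the shuffled output, which we do not allow.

Meehan et al. [6] study inference from correlated data and do not consider DP amplification or transfer. Our concentration lemma uses the stopping-time method of Hoffmann-Jørgensen [13], and related tail estimates appear in [14]. Our attack weighs the number of alternating paths against the evidence along each of them. The same trade-off governs planted matching [15].

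## 3 Background

**Notations.** A *shuffler* is a distribution $\mu$ on permutations of $[n]$. It draws $\pi\sim\mu$ independently of the data and places the item of user $j$ at position $\pi(j)$. It is *perfect* if $\mu$ is uniform. We write $(i\,j)$ for a transposition and $x_+=\max(x,0)$.

### 3.1 Differential Privacy

Distributions $P,Q$ are $(\varepsilon,\delta)$-*close* if $P(O)\le e^\varepsilon Q(O)+\delta$ and $Q(O)\le e^\varepsilon P(O)+\delta$ for all events $O$. This holds if, under each of $P$ and $Q$, we have $|\log(dP/dQ)|\le\varepsilon$ except with probability $\delta$. Closeness is preserved by mixtures and post-processing.

A mechanism is $(\varepsilon,\delta)$-DP if changing one user's input gives $(\varepsilon,\delta)$-close outputs. A randomizer is $\varepsilon_0$-LDP if any two inputs give $(\varepsilon_0,0)$-close outputs.

### 3.2 Imperfect Shufflers

**Definition 3.1** ([5]). A shuffler is $\gamma$-*imperfect* if $\mu(\pi\circ(i\,j))\le e^\gamma\mu(\pi)$ for all $\pi,i,j$.

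The motivating example of [5] is the *Laplace shuffler*. User $j$ has a nominal time $s_j$, adds independent Laplace noise of scale $2/\gamma$, and the items are sorted by the resulting timestamps. Exchanging the timestamps of $i$ and $j$ changes their joint density by a factor of at most $e^{\gamma|s_i-s_j|}$. So this shuffler is $\gamma$-imperfect when the nominal times lie in an interval of length 1.

## 4 Data Privacy and Imperfect Shuffling

### 4.1 Problem Setting

In an *$m$-message protocol*, every user applies the same randomizer $\mathcal R$, with private coins, to produce $m$ messages. As in [5], the $\ell$-th messages pass through the $\ell$-th of $m$ independent shufflers. The analyst sees the shuffled sequences.

We also consider *adaptive protocols*, such as one-pass locally private SGD. Here the users are shuffled first, and the analyst sees $z_t=\mathcal R_t(z_{<t},x_{\pi^{-1}(t)})$ for $t\in[n]$.

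### 4.2 Definition of Swappability

**Definition 4.1.** A shuffler is $(\gamma,g)$-*swappable* if every user $i$ has a group $G_i\ni i$ of size $g$ such that
$$\mu(\pi\circ(i\,j))\le e^\gamma\mu(\pi)\qquad\text{for all }\pi\text{ and all }j\in G_i.$$

This is $d_\sigma$-privacy [6] restricted to transpositions. It covers three cases of interest.

- A shuffler is $\gamma$-imperfect exactly when it is $(\gamma,n)$-swappable.
- A Laplace shuffler is $(\gamma,g)$-swappable if every nominal time has at least $g$ nominal times within distance 1, however long the stream is.
- The Mallows shuffler $\mu(\pi)\propto e^{-\theta\,\mathrm{inv}(\pi)}$ is $(2,\min(n,\lceil1/\theta\rceil))$-swappable, since $(i\,j)$ changes the number of inversions by less than $2|i-j|$.

**Key Insight.** Let Alice's message have law $p$ or $q$. Moving this message to another user's position costs a factor $e^\gamma$ in probability, which gives an additive loss $\gamma$. We move only the signed measure $p-q$. It has total mass zero, and the swap odds do not depend on the messages. The odds therefore only reweight a sum of independent centered terms.

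### 4.3 Privacy Implications

**Arbitrary randomizers.** Our first result uses privacy under perfect shuffling as a black box.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $g\ge4$ and $\delta\in(0,1)$. Suppose a single-message protocol is $(\varepsilon,\delta)$-DP for $g$ users with a perfect shuffler. Then, with any $(\gamma,g)$-swappable shuffler on $n\ge g$ users, it is $(\varepsilon',\delta')$-DP for*
$$e^{\varepsilon'}=1+Ce^\gamma(e^{2\varepsilon}-1),\qquad \delta'=\begin{cases}Ce^\gamma\delta&\text{if }\varepsilon\le1/C,\\ Ce^{\gamma+\varepsilon}\sqrt\delta&\text{otherwise.}\end{cases}$$

The proof is in App. A.2. Taking $g=n$ gives the transfer to $\gamma$-imperfect shufflers, with the protocol and the number of users unchanged.

**Locally private randomizers.** Here the dependence on $\gamma$ is milder, and adaptivity is allowed.

**Theorem 4.2.** *Consider an adaptive protocol in which every $\mathcal R_t(z_{<t},\cdot)$ is $\varepsilon_0$-LDP. Let the shuffler be $(\gamma,g)$-swappable with $g\ge16\cosh^2(\gamma/2)\,e^{\varepsilon_0}\log(4/\delta)$. Then the protocol is $(\varepsilon,\delta)$-DP for*
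$$\varepsilon=5\tanh(\varepsilon_0/2)\cosh(\gamma/2)\sqrt{\frac{e^{\varepsilon_0}\log(4/\delta)}{g}}.$$

The proof is in App. A.3.

**Discussion.** For $g=n$, the previous bound [5, Thm. 2.4] is $\gamma$ plus a term of the order of the perfect-shuffle loss. It improves on the local guarantee only when $\gamma<\varepsilon_0$. For fixed $\varepsilon_0$ and $\delta$, our bound vanishes whenever $e^\gamma=o(n)$. For the Mallows shuffler with $\theta\ge1/n$, it reads $O(\sqrt{\theta e^{\varepsilon_0}\log(4/\delta)})$, although that shuffler is only $\Theta(\theta n)$-imperfect.

### 4.4 A Two-Message Mechanism That Does Not Transfer

Fix integers $k,L$ and an odd integer $R$. Take *hubs* $v_0,\dots,v_R$. For each $u\in[R]$, join $v_{u-1}$ to $v_u$ by a *bundle* of $k$ paths, each with $2L+1$ edges and its own internal vertices. These $D=Rk(2L+1)$ edges are the *noise edges*. Add one *signal edge* $v_0v_R$. The resulting graph is bipartite.

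> **Algorithm 1.** Randomizer on input $x\in\{0,1\}$.
> 1. If $x=1$, choose the signal edge with probability $1-n^{-1/4}$.
> 2. In all other cases, choose a uniformly random noise edge.
> 3. Send the left endpoint as the first message and the right endpoint as the second.

**Algorithm Description.** Perfect shuffling reveals only how often each vertex was sent. A signal can be explained away by exchanging the used and unused edges along one alternating path in each bundle. We choose the parameters so that polynomially many such paths are available. A biased shuffler gives slight evidence about whether two messages share a sender. This evidence accumulates along a path and rules out all the false explanations.

**Theorem 4.3.** *For every $\gamma>0$ there is $c>0$ such that, for all large $n$ and suitable $R,k,L$, Alg. 1 is*

1. *$(n^{-c},e^{-n^c})$-DP with perfect shufflers, and*
2. *not $(n^c-1,1/2)$-DP with the $\gamma$-imperfect Laplace shufflers whose nominal times are $s_j=(-1)^j/2$.*

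*Both claims also hold if all $2n$ messages pass through one shuffler.*

The proof is in App. A.4. It follows that any general transfer theorem for two messages must lose a polynomial in $n$.

**Note.** The exponent $c$ is small and depends on $\gamma$. The theorem rules out a general guarantee. Particular multi-message protocols, such as the one in [5], can still be robust.

## 5 Evaluation

We evaluate our positive results analytically, through two questions.

**Q1.** Is the factor $e^\gamma$ in Thm. 4.1 necessary?

**Q2.** Is the rate in Thm. 4.2 optimal?

The answer to both is yes. The proofs are in App. A.5.

**Theorem 5.1.** *Let $0<\varepsilon\le1$, $n\ge e^\gamma$ and $A>0$. There are $\delta>0$, a single-message protocol and a $\gamma$-imperfect shuffler such that the protocol is $(\varepsilon,\delta)$-DP under perfect shuffling, but is not $(\log(1+e^\gamma\varepsilon/5),A\sqrt\delta)$-DP under this shuffler.*

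**Theorem 5.2.** *Fix $\varepsilon_0>0$, $\gamma\ge0$ and $a\ge1$, and let $\delta=n^{-a}$. There are $\gamma$-imperfect shufflers under which binary $\varepsilon_0$-randomized response is $(\varepsilon,\delta)$-DP only if, as $n\to\infty$,*
$$\varepsilon\ge(1-o(1))\tanh(\varepsilon_0/2)\cosh(\gamma/2)\sqrt{e^{\varepsilon_0}\log(1/\delta)/n}.$$

In this regime Thm. 4.2 is optimal within a factor $5+o(1)$, for every $\varepsilon_0$ and $\gamma$.

## 6 Conclusion

Bounded swap odds within overlapping groups preserve the privacy of every single-message protocol, and they give amplification at the optimal rate. With two messages, no such guarantee holds for any constant bias. We have not determined how fast $\gamma$ must shrink with $n$ to restore it.

## A Appendix

### A.1 From Identical to Mixed Crowds

The following lemma passes from crowds whose members all have the same input to crowds with mixed inputs and unequal weights.

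**Lemma 1.** *Let $t\ge0$ and $\Delta>0$. Let $(\xi_j)$ be at most $g$ independent centered variables. Suppose that, for each $j$, the sum $S$ of $g$ independent copies of $\xi_j$ satisfies $\mathbb E(|S|-t)_+\le\Delta$. Then for all weights $w_j\in[0,1]$,*
$$\mathbb E\Big(\Big|\sum_jw_j\xi_j\Big|-16t\Big)_+\le168\Delta .$$

*Proof.* The left side is convex in $w$, so it is largest at a 0/1 vector. By Jensen's inequality, adding an independent centered term cannot decrease it. We may therefore take all $w_j=1$.

Suppose first that the $\xi_j$ are symmetric and that $\eta:=\Delta/t\le1/6$. Split $\xi_j$ into a large part $\xi_j^{\rm l}=\xi_j1\{|\xi_j|>2t\}$ and a small part $\xi_j^{\rm s}=\xi_j-\xi_j^{\rm l}$.

*Large parts.* Fix $j$, and let $M$ be the largest absolute value among the $g$ copies. Condition on all the absolute values and on the sign of the first largest copy. Jensen's inequality gives $\mathbb E(M-t)_+\le\Delta$. Hence $\Pr[M>2t]\le\eta$ and $\mathbb E[M;M>2t]\le2\Delta$.

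Considering the events on which exactly one copy is large gives $\mathbb E[M;M>2t]\ge(1-\eta)g\,\mathbb E|\xi_j^{\rm l}|$. So $\sum_j\mathbb E|\xi_j^{\rm l}|\le4\Delta$.

*Small parts.* Let $S_1,\dots,S_g$ be the partial sums of the copies of $\xi_j^{\rm s}$. Given the small parts, the large parts are centered, so $\mathbb E(|S_g|-t)_+\le\Delta$. Doob's inequality gives $\Pr[\max_i|S_i|\ge2t]\le\eta$.

Restart the walk each time it has moved by at least $2t$. Each completed move is shorter than $4t$, so the strong Markov property gives $\Pr[|S_g|\ge4t\ell]\le\eta^\ell$ for all integers $\ell\ge0$. Define $\theta$ by $e^{4t\theta}=1/(2\eta)$, so that $1/\theta\le4t$. Then
$$\mathbb Ee^{\theta|S_g|}\le\sum_{\ell\ge0}\eta^\ell(2\eta)^{-\ell-1}=1/\eta .$$
It follows that $\mathbb Ee^{\pm\theta\xi_j^{\rm s}}\le\eta^{-1/g}$ for every $j$, and hence $\mathbb Ee^{\theta|\sum_j\xi_j^{\rm s}|}\le2/\eta$. Using $x_+\le e^{\theta x}/\theta$,
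$$\mathbb E\Big(\Big|\sum_j\xi_j^{\rm s}\Big|-8t\Big)_+\le\frac2{\eta\theta}(2\eta)^2\le32\Delta .$$
Together, the two parts give $\mathbb E(|\sum_j\xi_j|-8t)_+\le36\Delta$.

In general, replace $\xi_j$ by $\xi_j-\xi_j'$, where $\xi_j'$ is an independent copy. By Jensen's inequality this cannot decrease the left side of the lemma. The new variables are symmetric and satisfy the hypothesis with parameters $(2t+12\Delta,2\Delta)$. The case above gives $\mathbb E(|\sum_j\xi_j|-16t-96\Delta)_+\le72\Delta$, which proves the lemma. ∎

### A.2 Proof of Thm. 4.1

Suppose the input of user 1 changes, so that her message $Y_1$ has law $p$ or $q$. Let $Y_j\sim r_j$ be the other messages. Put $J=G_1\setminus\{1\}$ and $t=e^\varepsilon-1$, and let $\operatorname{avg}$ denote the average over $j\in J$. Fix an output event, and let $\Phi(\pi,Y)$ be its indicator. We bound $\mathbb E_p\Phi$ in terms of $\mathbb E_q\Phi$. The other direction is symmetric.

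**Step 1: what the hypothesis gives.** For $j\in J$, take the Lebesgue decompositions
$$p=f_jr_j+p_j^\perp,\qquad q=h_jr_j+q_j^\perp .$$
Consider $g$ users who all hold the input of user $j$, and change one input so that its message has law $p$. Under perfect shuffling, the output law changes from $r_j^{\otimes g}$ to $A\,r_j^{\otimes g}$ plus a singular part of mass $\|p_j^\perp\|$. Here $A(z)=\frac1g\sum_if_j(z_i)$. The hypothesis therefore gives, under $r_j^{\otimes g}$,
$$\mathbb E(A-e^\varepsilon)_++\|p_j^\perp\|\le\delta,\qquad\mathbb E(1-e^\varepsilon A)_+\le\delta.\tag{1}$$
The same holds with $h_j,q_j^\perp$ in place of $f_j,p_j^\perp$.

Since $1-t\le e^{-\varepsilon}$ and $1-\delta\le\mathbb EA\le1$, we get $\mathbb E(|A-\mathbb EA|-t)_+\le3\delta$. Let $\bar f_j,\bar h_j$ be $f_j,h_j$ centered under $r_j$. Then Lemma 1 applies, with $\Delta=3\delta$, to each of the families $(\bar f_j(Y_j)/g)_{j\in J}$ and $(\bar h_j(Y_j)/g)_{j\in J}$.

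**Step 2: swapping the difference.** For signed measures $\alpha,\beta$, let $T_j(\alpha,\beta)$ be the integral of $\Phi$ when $Y_1$ is integrated against $\alpha$ and $Y_j$ against $\beta$. All other variables keep their laws.

Let $\rho_j(\pi)=\mu(\pi\circ(1\,j))/\mu(\pi)\le e^\gamma$. This is defined on the support of $\mu$, which is closed under $(1\,j)$. Exchanging both the messages and the positions of users 1 and $j$ leaves the output unchanged. Hence $T_j(\alpha,\beta)$ also equals the integral of $\rho_j\Phi$ with $Y_1$ integrated against $\beta$ and $Y_j$ against $\alpha$.

Let $u_j=d(h_jr_j)/dq\in[0,1]$, and define
$$B=\operatorname{avg}\,h_j(Y_j),\qquad W=\operatorname{avg}\,\rho_j(\pi)\,u_j(Y_1)\,(\bar f_j-\bar h_j)(Y_j).$$
The signed measure
$$p-q-(\bar f_j-\bar h_j)r_j=p_j^\perp-q_j^\perp+(\|q_j^\perp\|-\|p_j^\perp\|)r_j$$
has positive part of mass at most $2\delta$. Therefore
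$$\begin{aligned}\mathbb E_p[\Phi B]-\mathbb E_q[\Phi B]&=\operatorname{avg}\,T_j(p-q,\;h_jr_j)\\&\le\operatorname{avg}\,T_j\big((\bar f_j-\bar h_j)r_j,\;h_jr_j\big)+2\delta\\&=\mathbb E_q[\Phi W]+2\delta .\end{aligned}\tag{2}$$

**Step 3: concentration.** The variables $(Y_j)_{j\in J}$ are independent of $(\pi,Y_1)$. Given $(\pi,Y_1)$, the weights in $W$ are constants in $[0,e^\gamma]$. So Lemma 1 gives an absolute constant $C_0$ with
$$\mathbb E(|B-1|-C_0t)_+\le C_0\delta,\qquad\mathbb E_q(|W|-C_0e^\gamma t)_+\le C_0e^\gamma\delta .$$
Substituting into (2),
$$\mathbb E_p[\Phi B]\le(1+2C_0e^\gamma t)\,\mathbb E_q\Phi+O(e^\gamma\delta).\tag{3}$$

**Step 4: removing $B$.** Suppose $C_0t\le1/2$. We have $\mathbb E_p[\Phi B]\ge(1-C_0t)\mathbb E_p\Phi-C_0\delta$, so (3) yields
$$\mathbb E_p\Phi\le(1+6C_0e^\gamma t)\,\mathbb E_q\Phi+O(e^\gamma\delta).$$
For $C$ large enough, this case includes all $\varepsilon\le1/C$.

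Now suppose $C_0t>1/2$. By (1) for $h_j$, the average $A$ of $g$ copies of $h_j(Y_j)$ satisfies $\Pr[A\le e^{-\varepsilon}/2]\le2\delta$. With $\theta=2e^\varepsilon\log(1/\delta)$, this gives $\mathbb Ee^{-\theta A}\le3\delta$, that is, $\mathbb Ee^{-\theta h_j(Y_j)/g}\le(3\delta)^{1/g}$. Multiplying over $j\in J$,
$$\mathbb Ee^{-\theta B}\le(3\delta)^{(g-1)/g}\le3\delta^{3/4}.$$
By Markov's inequality, $\Pr[B<e^{-\varepsilon}/8]\le3\sqrt\delta$. Using (3) and $1<2C_0t$,
$$\mathbb E_p\Phi\le3\sqrt\delta+8e^\varepsilon\,\mathbb E_p[\Phi B]\le32C_0e^{\gamma+\varepsilon}t\;\mathbb E_q\Phi+O(e^{\gamma+\varepsilon}\sqrt\delta).$$
Since $t\le e^\varepsilon t\le e^{2\varepsilon}-1$, the theorem follows in both cases. ∎

### A.3 Proof of Thm. 4.2

We may assume $\varepsilon_0>0$. Let $\beta=\tanh(\varepsilon_0/2)$ and $\kappa=\cosh(\gamma/2)$, and suppose the input of user 1 changes.

**Reduction to signs.** This step follows [7]. Fix a round and a history. Let $p,q$ be the two possible laws of user 1's report, and let $s=(p+q)/2$. LDP gives $|p-q|\le2\beta s$, so $Q^\pm=s\pm(p-q)/(2\beta)$ are distributions. Drawing from $Q^\sigma$, for a random sign $\sigma$ of mean $\beta$, $-\beta$ or $0$, produces $p$, $q$ or $s$ respectively. The law of any other user's report is at least $e^{-\varepsilon_0}s$, so it is a mixture of $s$ and a remainder.

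Give the users independent symbols as follows.

- User 1 gets a sign of mean $\beta$ or $-\beta$, according to her input.
- Each other member of $G_1$ gets a uniform sign with probability $e^{-\varepsilon_0}$, and their own name otherwise.
- Everyone else gets their own name.

The transcript can be generated round by round from the shuffled symbols. For a sign $\sigma$, draw from $Q^\sigma$. For a name in $G_1$, draw from that user's remainder. For any other name, run that user's randomizer. This procedure is the same for both inputs of user 1, so it suffices to compare the shuffled symbols.

**The position of user 1.** Condition on which names appear and where. The law of this information does not depend on her input. Let $U$ be the set of positions that hold signs, and let $w_i$ be the conditional probability that $\pi(1)=i$.

For $i,i'\in U$, exchange user 1 with the occupant of $i'$, who belongs to $G_1$. This is a bijection from the consistent permutations with $\pi(1)=i$ to those with $\pi(1)=i'$. Hence $w_{i'}\le e^\gamma w_i$.

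Let $w=\min_iw_i$. Summing $(w_i-w)(e^\gamma w-w_i)\ge0$ over $U$ and maximizing over $w$ gives Kantorovich's bound
$$\sum_iw_i^2\le(1+e^\gamma)w-e^\gamma|U|w^2\le\kappa^2/|U| .$$

**The privacy loss.** With respect to uniform signs, $(\sigma_i)_{i\in U}$ has conditional density $1\pm\beta S$, where $S=\sum_iw_i\sigma_i$. By symmetry, $|S|$ has the same law under either input as under uniform signs.

Put $N=ge^{-\varepsilon_0}$ and $x=2\kappa\sqrt{\log(4/\delta)/N}$, which is at most $1/2$ by assumption. The size $|U|$ stochastically dominates $\mathrm{Bin}(g,e^{-\varepsilon_0})$, so $\Pr[|U|<N/2]\le e^{-N/8}\le\delta/2$. When $|U|\ge N/2$, Hoeffding's inequality gives
$$\Pr[|S|>x]\le2e^{-x^2N/(4\kappa^2)}=\delta/2 .$$
Outside these two events, the absolute log-likelihood ratio is at most $\log\frac{1+\beta x}{1-\beta x}\le2.5\,\beta x$, which is the stated $\varepsilon$. ∎

### A.4 Proof of Thm. 4.3

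Implicit constants may depend on $\gamma$. Set
$$b=1-e^{-\gamma/4},\qquad\zeta=\frac{b^4}{384},\qquad\lambda_0=\frac\zeta{10},\qquad\omega=\frac\zeta{\log(1/\lambda_0)+\zeta/2}<\frac1{100},\qquad c=\frac\omega{25}.$$
Let $L=\lfloor(\omega/\zeta)\log n\rfloor$, let $R$ be the least odd integer above $n^{\omega/20}$, and let $k=\lceil n/(\lambda_0R(2L+1))\rceil$.

If $\lambda=N/D$ with $n-\sqrt n-1\le N\le n$, then $\lambda=\lambda_0(1+O(n^{-1/2}))$. Consequently
$$e^{\zeta L}=\Theta(n^\omega),\quad\lambda^L=\Theta(n^{-1+\omega/2}),\quad k\lambda^L=n^{0.45\omega+o(1)},\quad e^{-\lambda(2L+1)}=\Theta(n^{-0.2\omega}).\tag{4}$$

Number the edges of each path in bundle $u$ as $0,\dots,2L$, starting from $v_{u-1}$. The *load* $a_i$ of edge $i$ is the number of users who choose it. The *degree* of a vertex is the number of times it is sent.

#### Part 1: privacy under perfect shuffling

With one shuffler or two, the output is a post-processing of the degrees. Let $M_h$ be the law of the degrees when exactly $h$ users signal. Suppose that $s$ of the users other than user 1 have input 1. The number of them who signal is $H\sim\mathrm{Bin}(s,1-d)$, where $d=n^{-1/4}$.

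Input 0 for user 1 gives the law $\mathbb EM_H$. Input 1 gives a mixture of $\mathbb EM_H$ and $\mathbb EM_{H+1}$. It suffices to show that these two laws are close.

**Case $s\ge\sqrt n$.** We have
$$\frac{\Pr[H=h]}{\Pr[H+1=h]}=\frac{(s-h+1)(1-d)}{hd}.$$
Since $sd\ge n^{1/4}$, a Chernoff bound gives $s-H=(1\pm n^{-1/16})sd$ except with probability $2e^{-n^{1/8}/3}$. On this event the ratio is $1+O(n^{-1/16})$ at both $h=H$ and $h=H+1$. So $H$ and $H+1$ are already $(n^{-c},e^{-n^c})$-close.

**Case $s<\sqrt n$.** We compare $M_h$ and $M_{h+1}$ for each $h\le s$. Put $N=n-h-1$. World 0 has $N+1$ noise users. World 1 has $N$ noise users and one extra signal.

Call a path *odd* if its loads are 1 on odd edges and 0 on even edges. Call it *even* in the reverse case. Both kinds give every internal vertex degree 1. An even path has one more user, and it adds 1 to the degree of both its hubs.

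Define a view $V$ that records:

- the loads of every path that is neither odd nor even;
- the set of the remaining paths, of which bundle $u$ has $J_u$;
- for each $u$, a number $E_u$. In world 0, this is the number of even paths in bundle $u$. In world 1, it is that number plus $(-1)^{u-1}$.

The shifts cancel at the hubs $v_1,\dots,v_{R-1}$. Since $R$ is odd, they account for the extra signal at $v_0$ and $v_R$. So the degrees are the same function of $V$ in both worlds. The shifts also sum to 1, which matches the difference in the number of noise users. The multinomial formula then gives
$$\frac{\Pr_0[V]}{\Pr_1[V]}=\frac{N+1}D\prod_u\frac{\binom{J_u}{E_u}}{\binom{J_u}{E_u-(-1)^{u-1}}}=\frac{N+1}D\prod_{u\text{ odd}}\frac{J_u-E_u+1}{E_u}\prod_{u\text{ even}}\frac{E_u+1}{J_u-E_u}.\tag{5}$$

In a world with $N'\in\{N,N+1\}$ noise users, the loads are independent $\mathrm{Poisson}(\lambda)$ variables with $\lambda=N'/D$, conditioned on their sum being $N'$. This event has probability $\Omega(n^{-1/2})$.

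Before conditioning, the numbers of odd and even paths in a bundle are binomial with means $K$ and $\lambda K$. By (4),
$$K=k\lambda^Le^{-\lambda(2L+1)}=n^{0.25\omega+o(1)}.$$
By Chernoff and union bounds, all these numbers are within a factor $1\pm n^{-0.1\omega}$ of their means, except with probability $\exp(-n^{0.05\omega-o(1)})$. Conditioning multiplies this probability by at most $O(\sqrt n)$.

On the good event, the $(R+1)/2$ odd factors in (5) equal $1/\lambda$. The $(R-1)/2$ even factors and the leading factor equal $\lambda$. Each equality holds up to relative error $O(n^{-0.1\omega})$. The logarithm of (5) is therefore $O(Rn^{-0.1\omega})=O(n^{-0.05\omega})$. This proves Part 1.

#### Part 2: the attack

All users other than user 1 have input 0, and we condition on whether she signals. The sign of a timestamp of user $j$ has mean $(-1)^jb$. The adversary *labels* a message $-1$ if it lies in the first half of its shuffler's output, and $+1$ otherwise.

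The expected fraction of timestamps below $-n^{-1/4}$ is $1/2-\Omega(n^{-1/4})$, and so is the expected fraction above $n^{-1/4}$. By Hoeffding's inequality, the following holds except with probability $e^{-\Omega(\sqrt n)}$, with one shuffler or two:
$$\text{the label equals the sign for every timestamp outside }[-n^{-1/4},n^{-1/4}].\tag{6}$$

**Decoding a path.** The internal degrees $a_{i-1}+a_i$ determine the loads up to adding an integer on the even edges and subtracting it on the odd edges. Let $a_{\rm odd}$ and $a_{\rm even}$ be the smallest loads on odd and on even edges. There are exactly $1+a_{\rm odd}+a_{\rm even}$ nonnegative solutions.

If there is one solution, the adversary takes it. If there are more than two, it takes any of them. If there are two, one has $a_{\rm odd}=1$ and the other has $a_{\rm even}=1$. The adversary then takes the former exactly when
$$T:=\sum_{i\text{ odd}}\chi_i\ge b^2L/2 .$$
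Here $\chi_i$ is the product of the labels at the two ends of edge $i$ if both ends have degree 1, and $\chi_i=0$ otherwise.

**Decoding the signal.** Let $F_u$ and $F_u'$ be the total loads on the first and last edges of bundle $u$. The internal degrees determine $F_u-F_u'$, by an alternating sum. For $0<u<R$, the degree of $v_u$ is $F_u'+F_{u+1}$. The degree of $v_0$ is $F_1$ plus the number of signals.

So any single $F_u$, together with the degrees, determines the number of signals. Each decoded bundle thus gives one estimate of this number. The adversary reports a signal if most of the estimates equal 1.

**Analysis.** Call a bundle *bad* if it contains one of the following:

- (a) a path with $a_{\rm odd}+a_{\rm even}\ge2$;
- (b) a path with $a_{\rm odd}+a_{\rm even}=1$ that is decoded wrongly when signs are used in place of labels;
- (c) a path with $a_{\rm odd}+a_{\rm even}\ge1$ that carries a timestamp in $[-n^{-1/4},n^{-1/4}]$.

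Under (6), every bundle that is not bad is decoded correctly.

Replace the numbers of even-indexed and odd-indexed noise users by independent $\mathrm{Poisson}(n/2)$ variables. The true numbers occur with probability $\Omega(1/n)$, so returning to them multiplies any probability by at most $O(n)$. In this model the edges are independent, with $\mathrm{Poisson}(\lambda)$ loads for $\lambda=n/D\le\lambda_0$. Each user on an edge has a uniformly random parity. So each of that user's two signs is uniform, and their product has mean $b^2$.

Fix a path. A load is at least 1 with probability at most $\lambda$, and at least 2 with probability at most $\lambda^2$. Hence (a) has probability at most $3\lambda^{2L}$. Each of the events $\{a_{\rm odd}\ge1\}$ and $\{a_{\rm even}\ge1\}$ has probability at most $\lambda^L$, and conditioning on either one keeps the edges independent.

- Given $a_{\rm odd}\ge1$, we have $\chi_i\ne0$ exactly when $a_i=1$ and $a_{i\pm1}=0$. The two messages then have the same sender, so $\mathbb E\chi_i\ge(1-3\lambda)b^2\ge3b^2/4$.
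- Given $a_{\rm even}\ge1$, we have $\chi_i\ne0$ only if the two messages come from the distinct edges $i-1$ and $i+1$. So $\mathbb E\chi_i=0$.

Changing the users on one edge changes $T$ by at most 4. By McDiarmid's inequality, the test errs under either conditioning with probability at most
$$\exp\Big(-\frac{2(b^2L/4)^2}{16(2L+1)}\Big)\le e^{-\zeta L}.$$
So (b) has probability at most $2\lambda^Le^{-\zeta L}$. Under either conditioning the path carries $O(L)$ users in expectation, and timestamps have bounded density. So (c) has probability $O(L\lambda^Ln^{-1/4})$.

By (4) and a union bound over $k$ paths, a bundle is bad with probability at most
$$n^{0.45\omega+o(1)}\big(n^{-1+\omega/2}+n^{-\omega}+n^{-1/4}\big)=o(1).$$
The bundles are independent, so at least half of them are bad with probability at most $2^R\,o(1)^{R/2}\le e^{-R}$.

In the true model, the adversary therefore errs with probability at most $O(n)e^{-R}+e^{-\Omega(\sqrt n)}\le e^{-n^c}$. It reports a signal with probability at most $e^{-n^c}$ when user 1 has input 0, and with probability $1-o(1)$ when she has input 1. But $(n^c-1,1/2)$-DP would bound the latter by $e^{-1}+1/2<1$. ∎

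### A.5 Proofs of Thms. 5.1 and 5.2

For $U\subseteq[n]$, let $\mu_U(\pi)\propto e^{\gamma1\{\pi(1)\in U\}}$. This shuffler is $\gamma$-imperfect.

*Proof of Thm. 5.1.* Let $M=\varepsilon n/2$, $\mathcal R(0)=\mathrm{Ber}(s)$ and $\mathcal R(1)=\mathrm{Ber}((1+M)s)$. We let $s\to0$ with everything else fixed. Fix the inputs of the other users, and let $P_x$ be the law of the number of ones when user 1 has input $x$.

Under $P_0$, user 1 has the smallest odds of sending a one. So, given a total of $\ell$, she sends a one with probability at most $\ell/n$. Hence
$$P_1(\ell)-P_0(\ell)\le M\Pr\nolimits_0[Y_1=1,\ \text{total}=\ell]\le(M\ell/n)\,P_0(\ell).$$
This is at most $\varepsilon P_0(\ell)$ for $\ell\le2$, and larger totals have probability $O(s^3)$. Conversely, $P_0\le\frac{1-s}{1-(1+M)s}P_1\le e^\varepsilon P_1$ for small $s$. So under perfect shuffling the protocol is $(\varepsilon,\delta)$-DP with $\delta=O(s^3)$.

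Now use $\mu_{\{1\}}$, with all other inputs equal to 0. User 1 comes first with probability $w=e^\gamma/(e^\gamma+n-1)$, and $wM\ge e^\gamma\varepsilon/4$. The first output bit is 1 with probability $s$ or $(1+wM)s$, according to her input. Since $A\sqrt\delta=o(s)$, the claim follows for small $s$. ∎

*Proof of Thm. 5.2.* Use $\mu_U$ with $|U|=\lfloor n/(1+e^\gamma)\rfloor$, and set all other inputs to 0. Let $p=\mathcal R(1)$, $q=\mathcal R(0)$ and $w_i=\Pr[\pi(1)=i]$. The two output laws are $q^{\otimes n}$ and $\Lambda q^{\otimes n}$, where $\Lambda(z)=\sum_iw_i\,p(z_i)/q(z_i)$.

Direct computation gives $\sum_iw_i^2\sim\cosh^2(\gamma/2)/n$ and $\operatorname{Var}_q(p/q)=4\sinh^2(\varepsilon_0/2)$. So under $q^{\otimes n}$, the variable $\Lambda$ has mean 1 and standard deviation
$$v\sim2\sinh(\varepsilon_0/2)\cosh(\gamma/2)/\sqrt n .$$

We use Kolmogorov's exponential bounds [16, Thm. 5.2.2] in the following form. Let $S$ be a sum of independent centered terms with total variance $v^2$, each bounded by $c_nv$. If $x\to\infty$ and $xc_n\to0$, then $\Pr[S>xv]=e^{-(1+o(1))x^2/2}$. Here $c_n=O(n^{-1/2})$.

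Fix $\eta\in(0,1)$ and let $\varepsilon=(1-\eta)v\sqrt{a\log n}$. For large $n$, since $a\ge1$,
$$\mathbb E(\Lambda-e^\varepsilon)_+\ge v\Pr[\Lambda>e^\varepsilon+v]=n^{-1/2-a(1-\eta)^2/2+o(1)}>n^{-a}.$$
So the protocol is not $(\varepsilon,\delta)$-DP. The theorem follows because $2\sinh(\varepsilon_0/2)\ge\tanh(\varepsilon_0/2)\,e^{\varepsilon_0/2}$. ∎
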